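\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\title{Optimal certificates for principal feature detection under
$\beta$-Sobolev and Lata\l{}a--Oleszkiewicz inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
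\maketitle

\begin{abstract}
We study the error made when a probability measure is replaced by a ridge
perturbation of a reference measure. Li, Marzouk and Zahm bounded this error in
the Amari $\alpha$-divergence by a function of the discarded eigenvalues of a
gradient matrix, using the $\beta$-Sobolev inequality of order
$\beta=\min\{1/\alpha,2\}$. We give a bound for every pair $\alpha\in(0,1)$,
$\beta\in[1,2]$, with the same features. For $\alpha\ge1/2$, and in part of the
range $\alpha<1/2$, we prove that no choice of linear features and profile admits
a better bound of this form. The worst reference measures are approximately
two-point spaces, so the optimal loss function is a minimum over one scalar.
We also obtain the optimal loss function for $\alpha\ge1/2$ under the
Lata\l{}a--Oleszkiewicz inequalities, which answers a question of the same
authors. Finally, under a logarithmic Sobolev inequality, we reduce the leading
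constant by a factor of order $\ln(1/\alpha)$ as $\alpha\to0$, and this is
asymptotically sharp.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Amari $\alpha$-divergences, Beckner
inequalities, Chebyshev systems, gradient-based dimension reduction, two-point
inequalities.}

\section{Introduction}\label{sec:intro}

A high-dimensional probability measure is much easier to sample when it differs
from a known reference measure in only a few directions. Let
$\dd\pi\propto\ell\,\dd\mu$ be a target measure on $\R^d$ with reference $\mu$.
One looks for an approximation
\begin{equation}\label{eq:ridge}
 \dd\widetilde\pi_r(x)\propto\widetilde\ell_r(U_r^\trans x)\,\dd\mu(x),
\end{equation}
where the feature matrix $U_r\in\R^{d\times r}$ has orthonormal columns and
$\widetilde\ell_r$ is a profile function on $\R^r$. Zahm et al.~\cite{ZCLSM} take
for $U_r$ the leading eigenvectors of the diagnostic matrix
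\[
 H=\int\nabla\ln\ell\,(\nabla\ln\ell)^\trans\,\dd\pi,
\]
whose eigenvalues we denote by $\lambda_1\ge\dots\ge\lambda_d$. They bound the
Kullback--Leibler (KL) error by a multiple of $\sum_{k>r}\lambda_k$. Cui and
Tong~\cite{CT} do the same for the squared Hellinger distance.

Li, Marzouk and Zahm~\cite[Theorems 3.5 and 3.7]{LMZ} extended these results to
the Amari divergences $D_\alpha$. For $0<\alpha<1$ and the optimal profile, their
bound reads
\begin{equation}\label{eq:old}
 D_\alpha(\pi\,\|\,\pi^\opt_{\alpha,r})\le
 \J_\alpha\Big(C^\sub_{\min\{1/\alpha,2\}}(\mu)\sum_{k>r}\lambda_k\Big),\qquad
 \J_\alpha(t)=\frac{1-\big(1-\frac{(1-\alpha)t}{\min\{4\alpha,2\}}\big)_+^\alpha}
 {\alpha(1-\alpha)} .
\end{equation}
Here $C^\sub_\beta(\mu)$ is the subspace constant in the $\beta$-Sobolev
inequality, which is the logarithmic Sobolev inequality (LSI) for $\beta=1$ and
the Poincar\'e inequality for $\beta=2$. In \eqref{eq:old} each divergence is tied
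to one functional inequality, and the bound takes the trivial value
$1/(\alpha(1-\alpha))$ at a finite value of $t$. Yet the standard reference
measures satisfy all of these inequalities with a common bound on the constants.
The conclusion of \cite{LMZ} asks whether the divergence needs to be tied to the
assumption on $\mu$ at all, and whether the Lata\l{}a--Oleszkiewicz (LO)
inequalities can be used instead.

Our main result answers both questions. For all $\alpha\in(0,1)$ and
$\beta\in[1,2]$ we define a loss function $\J_{\alpha,\beta}$ by an elementary
formula, and Theorem~\ref{thm:main} shows that the same features satisfy
\begin{equation}\label{eq:new}
 D_\alpha(\pi\,\|\,\pi^\opt_{\alpha,r})\le\inf_{1\le\beta\le2}
 \J_{\alpha,\beta}\Big(C^\sub_\beta(\mu)\sum_{k>r}\lambda_k\Big).
\end{equation}
For $\alpha\ge1/2$, the term $\beta=1/\alpha$ is \eqref{eq:old}, and every smaller
$\beta$ gives a smaller loss function. For $\alpha<1/2$, the term $\beta=2$
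already improves \eqref{eq:old} under the same hypothesis. The loss function for
$\beta=1$ never takes the trivial value.

Theorem~\ref{thm:sharp} shows that $\J_{\alpha,\beta}(t)$ is the exact worst-case
error whenever $\alpha\ge1/2$, or $\beta=2$, or $t\ge2$. The lower bound holds for
every approximation of the form \eqref{eq:ridge}, however its features are
chosen. One consequence is that the refinement of \eqref{eq:old} stated in
\cite[Theorem 4.3]{LMZ} is false without a further hypothesis. We do not determine
the exact worst case in the remaining range. There, for $\beta=1$, we find its
sharp first-order behavior as $\alpha\to0$ (Proposition~\ref{prop:small}).
Lastly, Theorem~\ref{thm:LO} shows that the infimum in \eqref{eq:new} is optimal
under each LO inequality when $\alpha\ge1/2$ or $t\ge2$.

Section~\ref{sec:prelim} recalls the optimal profile and the functional
inequalities. Section~\ref{sec:bound} states the bound and its optimality, and
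Section~\ref{sec:LO} treats the LO inequalities. Related work is discussed in
Section~\ref{sec:lit}, and the proofs are in Appendix~\ref{sec:proofs}.

\section{Optimal profile and functional inequalities}\label{sec:prelim}

\subsection{Notation}

Throughout, $0<\alpha<1$, the measure $\mu$ has a Lebesgue density, and
$\sqrt\ell$ is locally Lipschitz. We write $\|h\|_p=(\E|h|^p)^{1/p}$ for every
$p>0$, where the probability measure is clear from the context. The Amari
divergence is
$D_\alpha(\pi\|\nu)=\big(1-\int\dd\pi^\alpha\dd\nu^{1-\alpha}\big)/(\alpha(1-\alpha))$,
and the squared Hellinger distance is $D_{1/2}/4$.

Given $U_r$, let $U_\perp$ be an orthonormal completion. Let $\mu_r$ and $\pi_r$
be the laws of $U_r^\trans X$ under $\mu$ and $\pi$, and let $\mu_\theta$ be the
measure $\mu$ conditioned on $U_r^\trans X=\theta$. By \cite[Theorem 2.1]{LMZ},
the profile minimizing $D_\alpha(\pi\|\widetilde\pi_r)$ is
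$\theta\mapsto\|\ell\|_{L^\alpha(\mu_\theta)}$. The resulting measure
$\pi^\opt_{\alpha,r}$ satisfies
\begin{equation}\label{eq:Z}
 D_\alpha(\pi\,\|\,\pi^\opt_{\alpha,r})
 =\frac{1-(Z_{\alpha,r}/Z_\pi)^\alpha}{\alpha(1-\alpha)},\qquad
 Z_{\alpha,r}=\int\|\ell\|_{L^\alpha(\mu_\theta)}\,\dd\mu_r(\theta),\quad
 Z_\pi=\int\ell\,\dd\mu .
\end{equation}

\subsection{The $\beta$-Sobolev inequalities}

For a nonnegative square-integrable function $h$, put
\[
 \Delta_\beta(h)=\frac{\|h\|_2^2-\|h\|_{2/\beta}^2}{2-2/\beta}\quad(1<\beta\le2),
 \qquad \Delta_1(h)=\frac12\Ent(h^2)
 =\frac12\E\Big[h^2\ln\frac{h^2}{\E h^2}\Big].
\]

\begin{definition}
The $\beta$-Sobolev constant $C_\beta(\nu)$ is the least $C$ such that
$\Delta_\beta(h)\le C\int|\nabla h|^2\dd\nu$ for all nonnegative locally Lipschitz
$h\in L^2(\nu)$. The subspace constant $C^\sub_\beta(\mu)$ is the supremum of
$C_\beta(\mu_\theta)$ over all $0\le r\le d$, $U_r$ and $\theta$, with gradients
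taken along the fiber $\{U_r^\trans x=\theta\}$.
\end{definition}

These are the constants of \cite{LMZ}, written in Beckner's form. If
$\dd\mu\propto e^{-V-W}\dd x$ with $\nabla^2V\succeq RI_d$, $R>0$, and $W$ bounded,
then \cite[Proposition 3.4]{LMZ} gives
\begin{equation}\label{eq:common}
 C^\sub_\beta(\mu)\le e^{\sup W-\inf W}/R\qquad\text{for all }\beta\in[1,2].
\end{equation}

\subsection{Two-point spaces}

For $u\in\R$ let $q(u)=1/(1+e^{2u})$, and let $\Omega_u$ be the two-point space
with weights $(1-q(u),q(u))$. We write functions on $\Omega_u$ as pairs. The
function $\xi_u=(-e^{-u},e^u)$ has mean zero and variance one. Define
\[
 \kappa_\beta(u)=\frac{f((\beta-1)u)}{f(\beta u)}\cosh u,\qquad
 f(x)=\frac{\sinh x}{x},\quad f(0)=1 .
\]
Thus $\kappa_1(u)=u\coth u$ and $\kappa_2=1$. We use the sharp two-point
inequality, due to Diaconis and Saloff-Coste~\cite[Theorem A.2]{DSC} for
$\beta=1$ and to Lata\l{}a and Oleszkiewicz~\cite{LO} for $\beta>1$:
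\begin{equation}\label{eq:two}
 \Delta_\beta(h)\le\kappa_\beta(u)\Var(h)\quad\text{for all }h\ge0\text{ on }\Omega_u,
 \quad\text{with equality for }F=(e^{-\beta u},e^{\beta u}).
\end{equation}

Since $\ln f$ is strictly convex, $\kappa_\beta(u)$ is strictly decreasing in
$\beta$ for $u\ne0$. In particular $\kappa_\beta\ge1$. For $\beta>1$ we also have
\begin{equation}\label{eq:kappa}
 (2-2/\beta)\,\kappa_\beta(u)=1-\frac{\sinh((2-\beta)u)}{\sinh(\beta u)}
 =\frac{2}{1+\tanh(u)\coth((\beta-1)u)} .
\end{equation}
Hence $\kappa_\beta$ is nondecreasing on $[0,\infty)$ for every $\beta\in[1,2]$.
On this interval the function
\[
 \tau_\beta(u)=4\kappa_\beta(u)(1-q(u))
\]
increases strictly from $2$ to $t_\beta=2\beta/(\beta-1)$, where $t_1=\infty$.

\section{Optimal certifiable bound for linear feature maps}\label{sec:bound}

\subsection{The upper bound for all $\alpha$ and $\beta$}

For $0\le t<t_\beta$ and $u\ge0$ with $\tau_\beta(u)\ge t$, consider the function
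\begin{equation}\label{eq:G}
 G_{t,u}=\sqrt{1-\sigma^2}+\sigma\xi_u,\qquad \sigma^2=\frac{t}{4\kappa_\beta(u)},
\end{equation}
on $\Omega_u$. It has unit $L^2$ norm, and the condition $\tau_\beta(u)\ge t$ says
exactly that it is nonnegative.

\begin{definition}
For $0\le t<t_\beta$ let
\begin{equation}\label{eq:Psi}
 \Psi_{\alpha,\beta}(t)=
 \begin{cases}
 1-t/t_\beta & 1/\beta\le\alpha<1,\\[2pt]
 \inf\big\{\|G_{t,u}\|_{2\alpha}^2:\ u\ge0,\ \tau_\beta(u)\ge t\big\}
   & 1/2\le\alpha<1/\beta,\\[2pt]
 \Psi_{1/2,\beta}(t)^{(1-\alpha)/\alpha} & 0<\alpha<1/2,
 \end{cases}
\end{equation}
and let $\Psi_{\alpha,\beta}(t)=0$ for $t\ge t_\beta$. The loss function is
\[
 \J_{\alpha,\beta}(t)=\frac{1-\Psi_{\alpha,\beta}(t)^\alpha}{\alpha(1-\alpha)} .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $0<\alpha<1$ and $1\le\beta\le2$. The function $\Psi_{\alpha,\beta}$ is
continuous, convex and nonincreasing. If $C^\sub_\beta(\mu)<\infty$, then for every
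$\dd\pi\propto\ell\,\dd\mu$ and every $U_r$ with orthonormal columns,
\begin{equation}\label{eq:main}
 D_\alpha(\pi\,\|\,\pi^\opt_{\alpha,r})\le
 \J_{\alpha,\beta}\Big(C^\sub_\beta(\mu)\,
 \E_\pi\big[|U_\perp^\trans\nabla\ln\ell|^2\big]\Big).
\end{equation}
\end{theorem}

The expectation in \eqref{eq:main} is the trace of $U_\perp^\trans HU_\perp$. The
leading eigenvectors of $H$ therefore minimize the bound for all $\alpha$ and
$\beta$ at once, which gives \eqref{eq:new}.

The proof of \eqref{eq:old} applies the functional inequality to $\sqrt\ell$ on
each fiber. We apply it to $\sqrt\ell+c$, which has the same gradient. For a
suitable $c$, Hermite interpolation turns the result into an affine inequality
that is an equality at one of the functions $G_{t,u}$. This identifies the
extremal case. It also proves the convexity of $\Psi_{\alpha,\beta}$, so nothing is
lost in averaging over the fibers.

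The next proposition compares the new loss functions with the earlier ones.

\begin{proposition}\label{prop:compare}
\begin{enumerate}
\item[(i)] We have $\Psi_{1/2,\beta}(t)=1-t/4$ for $t\le2$, and
$\Psi_{1/2,\beta}(\tau_\beta(u))=q(u)$ for $u\ge0$.
\item[(ii)] Let $\alpha<1/\beta$. If $\alpha\ne1/2$, then
$\J_{\alpha,\beta}(t)<\J_\alpha(t)$ for all $0<t<t_\beta$. If $\alpha=1/2$, the
same holds for $2<t<t_\beta$.
\item[(iii)] For all $\alpha$ and $t$, we have
$\Psi_{\alpha,1}(t)^\alpha\ge e^{-(1-\alpha)t/2}$.
\end{enumerate}
\end{proposition}

By (ii), choosing $\beta=1$ improves the certificate \eqref{eq:old} for all the
reference measures in \eqref{eq:common}, at no cost in the constant given there.
By (iii), it is also at least as good as the certificate obtained from the KL
bound of \cite{ZCLSM} by monotonicity of the R\'enyi divergences. Under the
Poincar\'e inequality alone, we obtain for $\alpha<1/2$
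\[
 \J_{\alpha,2}(t)=\frac{1-(1-t/4)_+^{1-\alpha}}{\alpha(1-\alpha)} .
\]
This is informative for $t<4$, whereas $\J_\alpha$ is informative only for
$t<4\alpha/(1-\alpha)$.

\begin{remark}
Under the LSI and for $t>2$, the squared Hellinger distance is at most
$1-\sqrt q$, where $q\in(0,1/2)$ solves
$t=\frac{2(1-q)}{1-2q}\ln\frac{1-q}{q}$. At $t=3\ln3$ this gives $1/2$, against
about $0.58$ from \eqref{eq:old} and $0.56$ from the KL bound. For $t\ge4$ the
bound \eqref{eq:old} is trivial.
\end{remark}

\subsection{Optimality}

\begin{theorem}\label{thm:sharp}
Let $0<\alpha<1$, $1\le\beta\le2$ and $t>0$. Assume that $\alpha\ge1/2$, or
$\beta=2$, or $t\ge2$. For every $\varepsilon>0$ there are a measure $\mu$ on
$\R^2$ and a smooth $\ell\ge0$ with $C^\sub_\beta(\mu)\le1$ and $\lambda_2\le t$,
such that every measure $\widetilde\pi_1$ of the form \eqref{eq:ridge} satisfies
\[
 D_\alpha(\pi\,\|\,\widetilde\pi_1)\ge\J_{\alpha,\beta}(t)-\varepsilon .
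\]
\end{theorem}

In this range, then, no smaller nondecreasing function can replace
$\J_{\alpha,\beta}$ in \eqref{eq:main}, even if the features are found by
minimizing the divergence itself. The reference measures in the proof consist of
two wells separated by a high barrier.

\begin{remark}
For $1/2<\alpha<1$, Theorem 4.3 of \cite{LMZ} states \eqref{eq:old} with the
smaller function
$\J^\flat_\alpha(t)=\big(1-(1-(1-\alpha)^2t)_+^{\alpha/(2-2\alpha)}\big)/(\alpha(1-\alpha))$.
Theorem~\ref{thm:sharp} with $\beta=1/\alpha$ shows that this fails in general.
The reason is that the refined inequality quoted as \cite[Lemma 4.1]{LMZ} is proved
in \cite{AD,BG} under a curvature condition, and does not follow from the
$\beta$-Sobolev inequality. The bound with $\J^\flat_\alpha$ remains valid with
constant $1/R$ when $\dd\mu\propto e^{-V}\dd x$ and $\nabla^2V\succeq RI_d$.

Here is a direct check with $d=1$ and $r=0$. The measure $\frac12e^{-|x|}\dd x$ has
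$C_2=4$, and so $C_{1/\alpha}\le2/(1-\alpha)$ because $\|h\|_{2\alpha}\ge\|h\|_1$.
Let $\pi$ be the law of $n^2+nY$, where the density of $Y$ is the square of a smooth
compactly supported function. As $n\to\infty$, we have $H\to1$ and
$D_\alpha(\pi\|\mu)\to1/(\alpha(1-\alpha))>\J^\flat_\alpha(2/(1-\alpha))$.
\end{remark}

\subsection{A further improvement for small $\alpha$}

For $\alpha<1/2$, both $\J_\alpha$ and $\J_{\alpha,\beta}$ have slope $1/(4\alpha)$
at $t=0$. By Theorem~\ref{thm:sharp}, this slope is optimal under the Poincar\'e
inequality. Under the LSI it is too large by an unbounded factor.

\begin{proposition}\label{prop:small}
For $\beta=1$, the bound \eqref{eq:main} also holds with $\Psi_{\alpha,1}(t)$
replaced by $(1-L_\alpha t/4)_+$, where
\[
 L_\alpha=\inf_{0<\varepsilon<1}\Big\{
 \frac{2+\varepsilon}{(1-\varepsilon)^2\,\alpha\ln(1+\varepsilon/\alpha)}
 +1+\frac1\varepsilon\Big\}.
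\]
As $\alpha\to0$, both $L_\alpha$ and the least constant for which this holds are
asymptotic to $2/(\alpha\ln(1/\alpha))$.
\end{proposition}

The slope of the resulting loss function at $t=0$ is asymptotic to
$1/(2\alpha\ln(1/\alpha))$.

\section{Extension to the Lata\l{}a--Oleszkiewicz inequalities}\label{sec:LO}

Fix $0<\vartheta<1$ and put $\rho_\beta=(2-2/\beta)^{\vartheta-1}$.
Following~\cite{LO}, we define the subspace LO constant of index $\vartheta$ as
\[
 C^\sub_{\LO}(\mu)=\sup_{1<\beta\le2}C^\sub_\beta(\mu)/\rho_\beta .
\]
The LO inequality corresponds to tails of order $\exp(-|x|^{2/(2-\vartheta)})$,
which lie between the exponential and the Gaussian cases. Define
\[
 \J^{\LO}_\alpha(t)=\inf_{1<\beta\le2}\J_{\alpha,\beta}(\rho_\beta t).
\]

\begin{theorem}\label{thm:LO}
If $C^\sub_{\LO}(\mu)<\infty$, then for all $0<\alpha<1$ and all $U_r$,
\[
 D_\alpha(\pi\,\|\,\pi^\opt_{\alpha,r})\le
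 \J^{\LO}_\alpha\Big(C^\sub_{\LO}(\mu)\,
 \E_\pi\big[|U_\perp^\trans\nabla\ln\ell|^2\big]\Big).
\]
If $\alpha\ge1/2$ or $t\ge2$, the conclusion of Theorem~\ref{thm:sharp} holds with
$C^\sub_{\LO}$ and $\J^{\LO}_\alpha$ in place of $C^\sub_\beta$ and
$\J_{\alpha,\beta}$.
\end{theorem}

The upper bound follows at once from Theorem~\ref{thm:main}. The second assertion
says that nothing more is gained by using several values of $\beta$ jointly. The
features are still the leading eigenvectors of $H$, and the tails of $\mu$ enter
only through the loss function.

For example, let
\begin{equation}\label{eq:K}
 K(u)=\max_{1<\beta\le2}\kappa_\beta(u)/\rho_\beta .
\end{equation}
The proof shows that at $t=4K(u)(1-q(u))$, $u\ge0$, the optimal bound on the
squared Hellinger distance is $1-\sqrt{q(u)}$. For $u\ge1$, the expression
\eqref{eq:kappa} is of order $\min\{1,(\beta-1)u\}$, so $K(u)$ is of order
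$u^\vartheta$. The optimal bound is therefore $1-\exp(-\Theta(t^{1/\vartheta}))$ as
$t\to\infty$.

\section{Connection to broader literature}\label{sec:lit}

The closest earlier work is \cite{LMZ}, which builds on \cite{ZCLSM,CT}. The
reduction to a functional inequality on each fiber comes from these papers. Li,
Cui, Li, Marzouk and Zahm~\cite{LCLMZ} later sharpened the KL and Hellinger bounds
for Gaussian references through dimensional inequalities. Their bounds use further
information on $\pi$, such as its second moments. Our optimality statements
concern certificates that use only the subspace constants and
$\sum_{k>r}\lambda_k$, so they do not exclude such gains.

Nonlinear refinements of Beckner's inequalities are known under curvature
conditions \cite{AD,BG,BDS} and for the Gaussian measure \cite{IV,Har}. The
refinement behind Theorem~\ref{thm:main} assumes only another inequality of the
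same family. It therefore applies to nonconvex potentials and to multimodal
references.

Exploiting the invariance of the energy under addition of constants is classical;
see Rothaus~\cite{Rot}. Lei, Li, Wu and Wu~\cite{LLWW} recently used it to prove
monotonicity of the Beckner inequalities in their parameter. Hermite interpolants
as certificates for moment problems belong to the theory of Chebyshev
systems~\cite{KS}. To our knowledge, the extremality of two-point spaces for the
present problem, and the resulting loss functions, are new.

\section{Conclusion}

Any $\beta$-Sobolev inequality certifies the principal features in every
$\alpha$-divergence with $0<\alpha<1$. For $\alpha\ge1/2$ we have found the best
such certificate, both for a single $\beta$ and for the LO families.

The exact worst case remains open when $\alpha<1/2$, $\beta<2$ and $t<2$. In that
range, the natural two-point candidates put their larger value on the heavier
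point. They correspond to the test functions $c-\sqrt\ell$, to which our
interpolation argument does not apply.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{An interpolation lemma}

Write $p=2\alpha$ and $s=2/\beta$. For $y\ge0$ let
\[
 \Phi(y)=\frac{y^2-\beta y^s+\beta-1}{2-s}\quad(\beta>1),\qquad
 \Phi(y)=\frac{y^2\ln y^2-y^2+1}{2}\quad(\beta=1).
\]
Then $\Phi\ge0$, $\Phi(1)=\Phi'(1)=0$, $\Phi''(1)=2$ and
$\Phi'''(y)=2(s-1)y^{s-3}$. Moreover, $\Phi'<0$ on $(0,1)$, and $\Phi'(0)=0$ if
$s>1$. Differentiation in $B$ shows that, for $h\ne0$,
\begin{equation}\label{eq:var}
 \Delta_\beta(h)=\min_{B>0}\E\big[B^2\Phi(h/B)\big],
 \quad\text{with the minimum at }B=\|h\|_s .
\end{equation}

For a nonnegative square-integrable random variable $g$, define
\[
 S(g)=\sup_{c\ge0}\Delta_\beta(g+c).
\]
This functional is homogeneous of degree two. By \eqref{eq:two},
$S(g)\le\kappa_\beta(u)\Var(g)$ on $\Omega_u$. We also have
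\begin{equation}\label{eq:S}
 \Var(g)\le S(g)\le C_\beta(\nu)\int|\nabla g|^2\dd\nu .
\end{equation}
The second inequality holds for locally Lipschitz $g\in L^2(\nu)$ by definition.
For the first, let $B_c=\|g+c\|_s$. Since $\E g+c\le B_c\le\|g+c\|_2$, we have
$B_c-c\to\E g$ as $c\to\infty$. Thus $B_c^2\Phi((g+c)/B_c)\to(g-\E g)^2$ pointwise,
and Fatou's lemma applies.

Now fix $u>0$ and $0\le c\le e^{-\beta u}$. With $F$ as in \eqref{eq:two}, put
\[
 G=F-c=(a,b),\qquad \widehat G=G/\|G\|_2 .
\]
For $1<p<2$, let
\[
 P(x)=k_0+k_1x+k_2x^2+k_3x^p
\]
agree with $x\mapsto\Phi(x+c)$ in value and first derivative at $a$ and at $b$.
This linear system is nonsingular. Indeed, if $a>0$, a solution of the homogeneous
system has a zero of its third derivative by Rolle's theorem. Then $k_3=0$, and so
$P=0$. If $a=0$, then $k_0=k_1=0$, and $k_2x^2+k_3x^p$ has no double positive zero
unless it vanishes. The coefficients therefore depend continuously on the nodes
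$0\le a<b$ and on the data.

\begin{lemma}\label{lem:contact}
\begin{enumerate}
\item[(a)] Let $1<p<2$ and $p\le s$. Then $k_1<0$ if $c=e^{-\beta u}$. If $p<s$ and
$c=0$, then $k_1>0$.
\item[(b)] Suppose either that $p$ is as in (a), $c>0$ and $k_1=0$, or that $p=1<s$
and $c=e^{-\beta u}$. Then there is $\zeta>0$ such that every random variable
$g\ge0$ with $\|g\|_2=1$ satisfies
\begin{equation}\label{eq:contact}
 S(g)+\zeta\|g\|_p^2\ \ge\ \kappa_\beta(u)\Var(\widehat G)+\zeta\|\widehat G\|_p^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{The interpolant is a minorant.} Let $p>1$. If $c=e^{-\beta u}$, then $a=0$
and $k_1=\Phi'(c)<0$. Now assume that $a>0$, and that $p<s$ or $c>0$. Let
$D(x)=\Phi(x+c)-P(x)$. The function
\[
 x^{3-p}D'''(x)=2(s-1)\,x^{s-p}\Big(\frac{x}{x+c}\Big)^{3-s}-k_3\,p(p-1)(p-2)
\]
is strictly increasing on $(0,\infty)$. By Rolle's theorem, $D'$ vanishes at three
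points $a<z<b$, $D''$ vanishes in $(a,z)$ and in $(z,b)$, and $D'''$ has a zero.
This last fact forces $k_3<0$. The successive signs of $D'''$ are $(-,+)$. Hence
those of $D''$ are $(+,-,+)$, and those of $D'$ are $(-,+,-,+)$, with changes at
$a$, $z$ and $b$. It follows that $D\ge0$ on $[0,\infty)$. Since $D'$ increases
strictly on $[0,a]$, we also get $D'(0)<0$. For $c=0$ this says that $k_1>0$, which
completes (a).

If $p=1$ and $a=0$, we take instead the quadratic $P(x)=k_0+k_2x^2+k_3x$ for which
$D(0)=D(b)=D'(b)=0$. By the interpolation remainder formula, $D(x)$ is the product
of $x(x-b)^2/6$ and a value of $\Phi'''$. Thus $D\ge0$ on $[0,\infty)$. Then
$D'(0)\ge0$, so $k_3\le\Phi'(c)<0$.

\medskip\noindent\textbf{Homogenization.} In both cases of (b), we have
$\Phi(x+c)\ge P(x)=k_0+k_2x^2+k_3x^p$ with $k_3<0$. Also $P(G)=\Phi(F)$ and
$GP'(G)=G\Phi'(F)$. Direct computation gives $\E F^s=1$, $\E\Phi'(F)=0$ and
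$\Phi(y)-\frac12y\Phi'(y)=\frac\beta2(1-y^s)$. Therefore
\[
 k_0+\big(1-\tfrac p2\big)k_3\|G\|_p^p
 =\E\big[P(G)-\tfrac12GP'(G)\big]
 =\tfrac\beta2\E[1-F^s]+\tfrac c2\E\Phi'(F)=0 .
\]
Set $\zeta=-\frac p2k_3\|G\|_p^{p-2}>0$. The function $y\mapsto k_0+k_3y^p+\zeta y^2$
on $[0,\infty)$ is minimal at $y=\|G\|_p$, and by the last display it vanishes there.

Let $g\ge0$ be nonzero. Since $c<1$, we can multiply $g$ by a positive constant so
that $\|g+c\|_s=1$. By \eqref{eq:var},
\[
 S(g)\ge\Delta_\beta(g+c)=\E\Phi(g+c)\ge k_0+k_2\|g\|_2^2+k_3\|g\|_p^p
 \ge k_2\|g\|_2^2-\zeta\|g\|_p^2 .
\]
The two ends are homogeneous of degree two, so the inequality between them holds for
any normalization of $g$. For $g=G$, the last two inequalities are equalities, and
$\Delta_\beta(G+c)=\kappa_\beta(u)\Var(G)$ by \eqref{eq:two}. Hence $k_2$ equals the
right-hand side of \eqref{eq:contact}, which proves (b).
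\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\begin{proof}
Write $\Psi=\Psi_{\alpha,\beta}$. We prove the stated properties of $\Psi$, together
with the inequality
\begin{equation}\label{eq:fiber}
 \|g\|_p^2\ge\Psi(4S(g))\qquad\text{for all }g\ge0\text{ with }\|g\|_2=1 .
\end{equation}

\noindent\textbf{Case $\alpha\ge1/\beta$.} Here $\Psi(t)=(1-t/t_\beta)_+$, and
$\|g\|_p^2\ge\|g\|_s^2=1-4\Delta_\beta(g)/t_\beta$.

\medskip\noindent\textbf{Case $1/2\le\alpha<1/\beta$.} Fix $0<t<t_\beta$. The values
of $u$ allowed in \eqref{eq:Psi} form an interval $[u_0,\infty)$. We claim that there
are $u\ge u_0$ and $\zeta>0$ such that, for all $g$ as in \eqref{eq:fiber},
\begin{equation}\label{eq:line}
 \|g\|_p^2\ge\|G_{t,u}\|_p^2-\frac{4S(g)-t}{4\zeta}.
\end{equation}

Suppose first that $p=1$. If $t\le2$, take $u=0$ and $\zeta=1$. Then \eqref{eq:line}
is the inequality $\Var(g)\le S(g)$. If $t>2$, take $u=u_0>0$. Then $G_{t,u}$ vanishes
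at the first point of $\Omega_u$, and Lemma~\ref{lem:contact}(b) applies.

Suppose now that $p>1$. For $u\ge u_0$ with $u>0$, write
\begin{equation}\label{eq:c}
 G_{t,u}=B\,(F-c),\qquad B=\frac{\sigma\cosh u}{\sinh\beta u},\qquad
 Bc=Be^{-\beta u}-\big(\sqrt{1-\sigma^2}-\sigma e^{-u}\big).
\end{equation}
The number $c$ is continuous in $u$ and at most $e^{-\beta u}$. We show that $c>0$
and $k_1<0$ for $u$ slightly larger than $u_0$.

If $u_0>0$, then $c=e^{-\beta u}$ at $u_0$, and we use Lemma~\ref{lem:contact}(a) and
continuity. If $u_0=0$, let $u\to0$. Then $\sigma\to\sigma_0=\sqrt t/2$,
$B\beta u\to\sigma_0$ and $c\to1$. The function $B^2P(x/B)$ interpolates the values
$B^2\Phi(e^{\mp\beta u})\to\sigma_0^2$ and the derivatives
$B\Phi'(e^{\mp\beta u})\to\mp2\sigma_0$. Its nodes tend to $m\mp\sigma_0$, where
$m=\sqrt{1-\sigma_0^2}$. Its coefficients therefore tend to those of $(x-m)^2$. In
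particular $Bk_1\to-2m<0$.

As $u\to\infty$, we have $Be^{-\beta u}\to0$ and $\sigma^2\to t/t_\beta<1$, so $c$ is
eventually negative. Let $u_1>u_0$ be the first zero of $c$. There $k_1>0$, by
Lemma~\ref{lem:contact}(a). Hence $k_1=0$ at some $u\in(u_0,u_1)$, and
Lemma~\ref{lem:contact}(b) gives \eqref{eq:line}. The claim is proved.

By \eqref{eq:two}, every function $G_{t',u'}$ satisfies $4S(G_{t',u'})\le t'$. We
insert these functions in \eqref{eq:line}. Taking $t'=t$ shows that
$\Psi(t)=\|G_{t,u}\|_p^2$. General $t'$ then gives
$\Psi(t')\ge\Psi(t)-(t'-t)/(4\zeta)$. Thus $\Psi$ has a supporting line of negative
slope at every point of $(0,t_\beta)$, so it is convex and decreasing there.

At the left endpoint, $1-t/4\le\|G_{t,u}\|_1^2\le\Psi(t)\le1$ shows that
$\Psi(t)\to1$. As $t\to t_\beta$ we have $u_0\to\infty$, and
$\Psi(t)\le\|G_{t,u_0}\|_p^2=q(u_0)^{2/p-1}\to0$. Hence $\Psi$ is continuous, convex
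and nonincreasing on $[0,\infty)$. If $0<4S(g)<t_\beta$, then \eqref{eq:fiber} is
\eqref{eq:line} with $t=4S(g)$. It is trivial if $4S(g)\ge t_\beta$, and $S(g)=0$
forces $g=1$.

\medskip\noindent\textbf{Case $\alpha<1/2$.} H\"older's inequality and $\|g\|_2=1$
give $\|g\|_1\le\|g\|_p^{\alpha/(1-\alpha)}$. Since $(1-\alpha)/\alpha>1$, all the
assertions follow from those for $\alpha=1/2$.

\medskip\noindent\textbf{Integration over the fibers.} For $\pi_r$-almost every
$\theta$, the function $g_\theta=(\ell/\int\ell\,\dd\mu_\theta)^{1/2}$ is well defined
on the fiber and has unit norm in $L^2(\mu_\theta)$. Put
$I(\theta)=4\int|U_\perp^\trans\nabla g_\theta|^2\dd\mu_\theta$, so that
$\int I\,\dd\pi_r=\E_\pi[|U_\perp^\trans\nabla\ln\ell|^2]$. By \eqref{eq:fiber},
\eqref{eq:S} and Jensen's inequality,
\[
 \frac{Z_{\alpha,r}}{Z_\pi}=\int\|g_\theta\|_{L^p(\mu_\theta)}^2\,\dd\pi_r
 \ge\int\Psi\big(C^\sub_\beta(\mu)I\big)\,\dd\pi_r
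 \ge\Psi\Big(C^\sub_\beta(\mu)\int I\,\dd\pi_r\Big).
\]
Together with \eqref{eq:Z}, this is \eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}

\begin{proof}
(i) For $\beta=2$ this is immediate. For $\beta<2$, the quantity
$\|G_{t,u}\|_1^2=1-t/(4\kappa_\beta(u))$ is minimal at $u=u_0$. We have $u_0=0$ if
$t\le2$, and $\tau_\beta(u_0)=t$ otherwise.

(ii) Note that $\Psi_{\alpha,\beta}>0$ on $[0,t_\beta)$, because the infimum in
\eqref{eq:Psi} is attained. For $\alpha>1/2$ it is attained at some $u>0$. By
\eqref{eq:two} with parameter $1/\alpha$,
\[
 \|G_{t,u}\|_{2\alpha}^2=1-2(1-\alpha)\Delta_{1/\alpha}(G_{t,u})
 \ge1-\frac{(1-\alpha)t}{2}\,\frac{\kappa_{1/\alpha}(u)}{\kappa_\beta(u)}
 >1-\frac{(1-\alpha)t}{2}.
\]
For $\alpha=1/2$ and $t>2$, the same computation applies with $u=u_0>0$. For
$\alpha<1/2$, combine $\Psi_{1/2,\beta}(t)\ge(1-t/4)_+$ with the strict Bernoulli
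inequality.

(iii) For $\alpha\ge1/2$, let $G=G_{t,u}$. By \eqref{eq:two}, $\Ent(G^2)\le t/2$.
Jensen's inequality for the probability density $G^2$ gives
$\E G^{2\alpha}\ge\exp(-(1-\alpha)\Ent(G^2))$. The case $\alpha<1/2$ follows from the
case $\alpha=1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

We first show that two-point examples can be realized in the plane, with control of
all the subspace constants at once.

\begin{lemma}\label{lem:realize}
Let $G\ge0$ be a nonconstant function on $\Omega_u$, $u\in\R$, with $\|G\|_2=1$. Let
$0<w\le1$, $A>0$ and $\varepsilon>0$. There are a measure $\mu$ on $\R^2$ and a smooth
$\ell\ge0$ such that
\[
 C^\sub_\beta(\mu)\le\kappa_\beta(u)/A\ \text{ for all }\beta\in[1,2],\qquad
 \lambda_2\le4Aw\Var(G),
\]
and $Z_{\alpha,1}/Z_\pi\le1-w+w\|G\|_{2\alpha}^2+\varepsilon$ for every unit vector
$U_1$.
\end{lemma}

\begin{proof}
By dilation we may take $A=1$. It is enough to obtain
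$\lambda_2\le4w\Var(G)+\varepsilon$ for all $w$ and $\varepsilon$, since we can then
decrease $w$ slightly. We use two consequences of \eqref{eq:var} and $\Phi\ge0$.
First, conditioning a measure on $\R$ to an interval does not increase $C_\beta$: one
extends the test function by constants. Second, reweighting a measure by a function
with values in $[1,M]$ multiplies $C_\beta$ by at most $M$.

\medskip\noindent\textbf{A double well.} Write $q=q(u)$ and $G=(a,b)$. Let $\nu^\pm$ be
the law $\mathcal N(\pm L,1)$ conditioned on $|x\mp L|\le L$, so that
$C_\beta(\nu^\pm)\le1$. Let $\nu=(1-q)\nu^-+q\nu^+$, with density $\nu(x)$. The number
$Q=\int_{-L}^L\dd x/\nu(x)$ tends to infinity with $L$.

For $h\ge0$, put $\mathcal E=\int h'^2\dd\nu$ and $h_\pm=\|h\|_{L^s(\nu^\pm)}$. The
definition of $\Delta_\beta$ and \eqref{eq:two} give
\[
 \Delta^\nu_\beta(h)=(1-q)\Delta^{\nu^-}_\beta(h)+q\Delta^{\nu^+}_\beta(h)
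 +\Delta^{\Omega_u}_\beta\big((h_-,h_+)\big)
 \le\mathcal E+\kappa_\beta(u)q(1-q)(h_+-h_-)^2 .
\]
Apply the Poincar\'e inequality for $\nu^\pm$ to the odd reflection about $\pm L$ of
each half of $h-h(\pm L)$. This yields
\[
 |h_\pm-h(\pm L)|^2\le\|h-h(\pm L)\|_{L^2(\nu^\pm)}^2\le\int h'^2\dd\nu^\pm .
\]
Also $|h(L)-h(-L)|^2\le Q\mathcal E$ by the Cauchy--Schwarz inequality. Hence
\[
 |h_+-h_-|\le\big(\sqrt Q+q^{-1/2}+(1-q)^{-1/2}\big)\sqrt{\mathcal E}.
\]
Since $\kappa_\beta\ge1$, we get $C_\beta(\nu)\le(1+o(1))\,q(1-q)Q\,\kappa_\beta(u)$ as
$L\to\infty$, uniformly in $\beta$.

Let $g$ equal $a$ on $x\le-L$ and $b$ on $x\ge L$, with $g'=(b-a)/(Q\nu(x))$ in
between. Then $\int g'^2\dd\nu=\Var(G)/(q(1-q)Q)$. The function $g$ is uniformly
bounded, and its law tends to that of $G$. We fix $L$ large, smooth and normalize $g$,
and dilate the line. This gives a measure $\nu$ on a compact interval $J$, with density
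bounded above and below, and a smooth $g\ge0$ with $\|g\|_2=1$. For some
$\eta\in(0,1)$ and all $\beta$, they satisfy
\[
 C_\beta(\nu)\le(1-\eta)\kappa_\beta(u),\qquad
 4\int g'^2\dd\nu\le4\Var(G)+\varepsilon,\qquad
 \|g\|_{2\alpha}^2\le\|G\|_{2\alpha}^2+\varepsilon .
\]

\noindent\textbf{A thin rectangle.} Let $\mu$ be the product of the uniform measure on
$[0,\omega]$ and $\nu$. Consider a line with unit direction $(v_1,v_2)$. If
$v_1^2\le\eta$, the conditional measure on it is $\nu$ conditioned to an interval and
dilated by $1/|v_2|$. Its constant is at most
$C_\beta(\nu)/(1-\eta)\le\kappa_\beta(u)$.

If $v_1^2>\eta$, the conditional measure lives on a segment of length at most
$\omega/\sqrt\eta$. It is a reweighting of a Gaussian of variance $\omega^2/\eta$
conditioned to this segment, with a factor $M$ independent of $\omega$. Its constant is
thus $O(\omega^2)$, uniformly in $\beta$ and in the line. The same holds for the uniform
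measure on $[0,\omega]$. The constant of $\mu$ itself is at most the larger of the
constants of its factors, by tensorization \cite[\S3.1]{Cha}. For small $\omega$ we
therefore have $C^\sub_\beta(\mu)\le\kappa_\beta(u)$ for all $\beta$.

\medskip\noindent\textbf{The target.} For $i=1,2$ and $\delta\le\omega/12$, let $\chi_i$
be smooth and supported within distance $\delta$ of $i\omega/3$, with
$\int\chi_i^2=\omega$. Put
\[
 \ell(x_1,x_2)=w\,\chi_1(x_1)^2g(x_2)^2+(1-w)\,\chi_2(x_1)^2 .
\]
Then $Z_\pi=1$ and $\lambda_2\le H_{22}=4w\int g'^2\dd\nu$.

Suppose that the fibers of $U_1$ are the lines $x_1=y+kx_2$, $y\in\R$, with
$|k|\le\omega/(12|J|)$. A fiber that meets the support of $\pi$ then stays in the
rectangle for all $x_2\in J$, and meets the support of only one $\chi_i$ there. Its
conditional measure is $\nu$ in the coordinate $x_2$. The reverse Minkowski inequality
for $\alpha<1$, applied to each of the two terms of $\ell$, gives
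\[
 Z_{\alpha,1}=\frac1\omega\int\|\ell(y+k\,\cdot\,,\cdot)\|_{L^\alpha(\nu)}\,\dd y
 \le w\|g\|_{2\alpha}^2+1-w .
\]
For all other directions, a fiber that meets the support of $\pi$ does so in a set of
length $O(\delta)$, while its length in the rectangle is bounded below. Both estimates
are uniform in the fiber. The support thus has conditional probability $O(\delta)$, and
H\"older's inequality gives $Z_{\alpha,1}=O(\delta^{(1-\alpha)/\alpha})$. It remains to
take $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We apply Lemma~\ref{lem:realize} with $A=\kappa_\beta(u)$. By \eqref{eq:Z}, it suffices
to find $u$, $G$ and $w$ such that $4w\kappa_\beta(u)\Var(G)\le t$ and
$1-w+w\|G\|_{2\alpha}^2$ is arbitrarily close to $\Psi_{\alpha,\beta}(t)$. The function
$N_u=(0,q(u)^{-1/2})$ satisfies
\[
 \|N_u\|_2=1,\qquad 4\kappa_\beta(u)\Var(N_u)=\tau_\beta(u),\qquad
 \|N_u\|_{2\alpha}^2=q(u)^{(1-\alpha)/\alpha}.
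\]
If $\alpha\ge1/\beta$ or $t\ge t_\beta$, take $G=N_u$ and $w=\min\{1,t/\tau_\beta(u)\}$,
and let $u\to\infty$. In the other cases take $w=1$. If $1/2\le\alpha<1/\beta$, let $G$
be a minimizer in \eqref{eq:Psi}. If $\alpha<1/2$, let $G=N_u$ with $\tau_\beta(u)=t$.
For $t\ge2$ there is such a $u\ge0$, and for $\beta=2$ there is such a $u\in\R$. In
both cases $\Psi_{1/2,\beta}(t)=q(u)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:small}}

\begin{proof}
The function $t\mapsto(1-L_\alpha t/4)_+$ is convex and nonincreasing. By the last step
of Appendix~\ref{sec:proofmain}, it suffices to prove that
\[
 \|g\|_2^2-\|g\|_{2\alpha}^2\le L_\alpha\mathcal E,\qquad
 \mathcal E=C_1(\nu)\int|\nabla g|^2\dd\nu .
\]
By homogeneity assume that $\E g=1$. Fix $0<\varepsilon<1$, and let $M$ be the first
term in the braces defining $L_\alpha$. Put $\delta=\nu(g<\varepsilon)$ and
$h=(1-g)_+$. Then $\E h^2\le\Var(g)\le\mathcal E$ and $\Ent(h^2)\le2\mathcal E$.

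If $\delta>0$, apply the entropy inequality $\E[h^2Y]\le\Ent(h^2)+\E[h^2]\ln\E e^Y$
with $Y=\ln(1+\varepsilon/\delta)\mathbf 1_{\{g<\varepsilon\}}$. This gives
\[
 (1-\varepsilon)^2\,\delta\ln(1+\varepsilon/\delta)\le(2+\varepsilon)\mathcal E .
\]
Since $\delta\ln(1+\varepsilon/\delta)$ is increasing in $\delta$ and
$\ln(1+\varepsilon/\delta)$ is decreasing, we get
$\min\{1,\delta/\alpha\}\le M\mathcal E$.

Next, Bernoulli's inequality and $\E g=1$ give
\[
 1-\|g\|_{2\alpha}^2\le\E\Big[\frac{1-g^{2\alpha}}{\alpha}+2(g-1)\Big].
\]
The integrand is at most $1/\alpha$ where $g<\varepsilon$. Elsewhere it is at most
$2(g-1-\ln g)\le(g-1)^2/\varepsilon$. The left-hand side is also at most one, so it is
bounded by $(M+1/\varepsilon)\mathcal E$. Adding $\|g\|_2^2-1\le\mathcal E$ proves the
inequality.

The choice $\varepsilon=1/\ln(1/\alpha)$ gives
$L_\alpha\le(2+o(1))/(\alpha\ln(1/\alpha))$. Conversely, choose $u<0$ with
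$1-q(u)=\delta=\alpha/\ln(1/\alpha)$. By Lemma~\ref{lem:realize} with $G=N_u$, $w=1$
and $A=\kappa_1(u)$, any valid constant is at least
\[
 \frac{1-(1-\delta)^{(1-\alpha)/\alpha}}{\kappa_1(u)\,\delta}
 \sim\frac{\delta/\alpha}{\frac12\delta\ln(1/\delta)}
 \sim\frac{2}{\alpha\ln(1/\alpha)} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:LO}}

\begin{proof}
Only the optimality remains to be proved. For $u>0$, the logarithmic derivative of
\eqref{eq:kappa} with respect to $\ln(2-2/\beta)$ is
\[
 \frac{f(u)}{f((\beta-1)u)\,f(\beta u)} .
\]
That of $\kappa_\beta(u)/\rho_\beta$ is the same expression minus $\vartheta$. The
expression equals one at $\beta=1$ and is strictly decreasing in $\beta$. For fixed
$\beta>1$, it tends to one as $u\to0$ and to zero as $u\to\infty$. The maximum in
\eqref{eq:K} is therefore attained at a unique point $\beta(u)$. This point depends
continuously on $u$, equals $2$ for small $u$, and tends to $1$ as $u\to\infty$. The
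function $K$ is continuous and nondecreasing on $[0,\infty)$, with $K(0)=1$ and
$K(u)\to\infty$.

Lemma~\ref{lem:realize} with $A=K(u)$ produces measures with $C^\sub_{\LO}(\mu)\le1$.
It thus suffices to find $u$, $G$, $w$ and a single $\beta\in(1,2]$ such that
\begin{equation}\label{eq:goal}
 4wK(u)\Var(G)=t,\qquad 1-w+w\|G\|_p^2\le\Psi_{\alpha,\beta}(\rho_\beta t).
\end{equation}
We always take $\beta=\beta(u)$, with $\beta(0)=2$, so that
$\rho_\beta K(u)=\kappa_\beta(u)$.

\medskip\noindent\textbf{Case $\alpha\le1/2$.} If $t\ge2$, take $w=1$ and $G=N_u$, where
$4K(u)(1-q(u))=t$. If $\alpha=1/2$ and $t<2$, take $w=1$ and $G=G_{t,0}$. In both cases
\eqref{eq:goal} follows from Proposition~\ref{prop:compare}(i).

\medskip\noindent\textbf{Case $\alpha>1/2$.} We first note that, in the situation of
Lemma~\ref{lem:contact}(b),
\begin{equation}\label{eq:touch}
 \|\widehat G\|_p^2\le\Psi_{\alpha,\beta}\big(4\kappa_\beta(u)\Var(\widehat G)\big).
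\end{equation}
This follows from \eqref{eq:contact}, because for $0<t'<t_\beta$ the value
$\Psi_{\alpha,\beta}(t')$ equals $\|g\|_p^2$ for some normalized $g$ with $4S(g)\le t'$.
For $\beta<1/\alpha$ this was shown in Appendix~\ref{sec:proofmain}. For
$\beta=1/\alpha$ take $g=F/\|F\|_2$ on a suitable $\Omega_{u'}$. By \eqref{eq:two} it
satisfies $\|g\|_p^2=1-4S(g)/t_\beta$, and
$\|g\|_p^2=\cosh u'/\cosh((2\beta-1)u')$ takes every value in $(0,1)$. In particular,
\eqref{eq:touch} also holds for $\beta=1/\alpha$ and $c=0$.

Let $u_\alpha$ be the largest $u$ with $\beta(u)=1/\alpha$, and let
\[
 t^*=4K(u_\alpha)\Var(F)/\|F\|_2^2,
\]
with $F$ taken at $u=u_\alpha$. The function $\Psi_{\alpha,1/\alpha}$ is affine on
$[0,t_{1/\alpha}]$ and equals one at zero. So if some $\widehat G$ on $\Omega_{u_\alpha}$
satisfies \eqref{eq:touch} and $t'=4K(u_\alpha)\Var(\widehat G)\ge t$, then
\eqref{eq:goal} holds with $G=\widehat G$ and $w=t/t'$. Taking $c=0$ settles all
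$t\le t^*$.

Now let $t>t^*$. Let $u_*$ be the least $u\ge u_\alpha$ with $4K(u)(1-q(u))\ge t$. For
$u\ge u_*$, put $\sigma^2=t/(4K(u))$ and define $c$ by \eqref{eq:c}, with
$\beta=\beta(u)$. At $u_*$ we have $c>0$. Indeed, either $u_*>u_\alpha$ and
$c=e^{-\beta u}$, or $u_*=u_\alpha$, and then we use $t>t^*$ and the fact that
$\Var(\widehat G)$ increases with $c$. As in Appendix~\ref{sec:proofmain}, $c<0$ for
large $u$. At the first zero $u_1>u_*$ of $c$ we have $\beta(u_1)<1/\alpha$, and hence
$k_1>0$.

If $k_1\le0$ at $u_*$, then $k_1$ vanishes somewhere in $[u_*,u_1)$. At that point
\eqref{eq:touch} gives \eqref{eq:goal} with $w=1$. If $k_1>0$ at $u_*$, then
$c<e^{-\beta u}$ there by Lemma~\ref{lem:contact}(a), so $u_*=u_\alpha$. We then keep
$u=u_\alpha$ and increase $c$ toward $e^{-\beta u}$, where $k_1<0$. On the way we meet a
zero of $k_1$. At this zero, \eqref{eq:touch} holds and
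$4K(u_\alpha)\Var(\widehat G)>t$, so \eqref{eq:goal} follows as it did for $t\le t^*$.
\end{proof}

\end{document}
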